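\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\plog}{\mathop{\mathrm{polylog}}}
\newcommand{\NT}{\mathrm{NT}}

\begin{document}

\title[Cluster minimization on the cubic lattice]{Counting and finding the ground states of radial pair potentials on the simple cubic lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
How much easier does cluster minimization become when the interaction depends only on distance? The question is studied for identical particles on the full $L\times L\times L$ simple cubic lattice, with $n=L^3$ sites and an arbitrary tabulated pair potential. The number of clusters that are, up to congruence, the unique ground state of some radial potential is shown to be $\exp\Theta(n^{2/3}\log n)$, and so is the length of the shortest list containing a ground state of every radial potential. Both numbers are $\exp\Theta(n)$ if the potential has only cubic symmetry. With a polynomially bounded integer potential as input, the decision problem is shown to be complete, under quasilinear-time reductions, for nondeterministic time $m^{3/2}\plog m$, where $m$ is the input length. In particular it is strongly NP-complete, which answers for this lattice a question of Adib [J. Phys. A {\bf 38}, 8487 (2005)]. Given the list, the problem is solved in time $\exp O(n^{2/3}\log n)$, and the exponent $2/3$ is optimal under the nonuniform exponential time hypothesis.
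\end{abstract}

\maketitle

Let $N$ identical classical particles occupy distinct points of a set of $n$ sites in $\mathbb{R}^3$, and let the occupied set $X$ have energy
\begin{equation} \label{U}
  U(X)=\sum_{\{x,y\}\subset X} u(|x-y|).
\end{equation}
Cluster minimization asks for a ground state, that is, an $N$-point set of least energy. This paper measures how much is gained from the fact that the interaction in Eq.~(\ref{U}) is radial, when the sites form the simple cubic lattice $\Lambda=\{0,\ldots,L-1\}^3$ of fixed-precision coordinates.

NP-hardness is too coarse a notion for this purpose, since it does not distinguish $2^n$ steps from, say, $2^{\sqrt n}$. Two finer measures will be used. One is unconditional: the number of configurations that must be kept as candidates if a ground state of every potential is to be among them. The other is the exponent of the running time. Lower bounds on it rest on the exponential time hypothesis (ETH), which by the sparsification lemma \cite{ipz} can be stated as follows: for some $c>0$, no algorithm solves {\tt 3-SAT} with $\mu$ clauses in time $O(2^{c\mu})$. The nonuniform ETH asserts the same for the size of Boolean circuits, and so also covers algorithms that scan a precomputed table.

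Wille and Vennik \cite{wille} proved NP-hardness when each pair of sites carries its own weight. Adib \cite{adib} observed that such weights need not come from a function of distance, and gave a proof for Eq.~(\ref{U}) with the sites as part of the input. He asked whether the freedom in $u$ is enough by itself on a regular discretization such as $\Lambda$. Recent results treat the fixed potentials $r^{-2}$ \cite{emmerich} and $r^{-1}$ \cite{navarro}, but again encode the instance in the positions of the sites. The periodic lattice problem of Ref.~\cite{adamson} uses several species. The closest analogue known to me is the NP-hardness of {\tt CLIQUE} for circulant graphs \cite{codenotti}, which gives hardness on the vertices of a regular polygon.

If all distances between sites are different, $u$ prescribes every pair weight separately and geometry gains nothing. On $\Lambda$, however, about $n^2/2$ pairs share fewer than $3n^{2/3}$ distances, and $U(X)$ depends only on the histogram of distances in $X$. Such histograms underlie Cohn and Kumar's characterization of unique ground states on the sphere \cite{cohn}. On lattices, their degeneracy \cite{gommes} and the resulting unique ground states \cite{marcotte} have been explored numerically. I know of no asymptotic count, and of no hardness proof on $\Lambda$. After the results are stated, the paper proceeds in four steps: a rigid frame of six particles, the count of ground states, the reduction, and a discussion of what is left open.

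Let $G(L,N)$ be the number of congruence classes of $N$-point subsets of $\Lambda$ that are, up to congruence, the only ground state of some real potential $u$. Let $M(L,N)$ be the least length of a list of $N$-point subsets of $\Lambda$ that contains a ground state of every real potential.

\begin{quote}
{\bf Theorem 1.} {\em There are absolute constants $c,C>0$ such that, for all large $L$ and all $N\le L^3$,
\begin{equation} \label{upper}
 \log G(L,N)\le\log M(L,N)\le C\min(N,L^2)\log L,
\end{equation}
while for $7\le N\le cL^3$,
\begin{equation} \label{lower}
 \log G(L,N)\ge c\min(N,L^2)\left(1+\left|\log (N/L^2)\right|\right).
\end{equation}}
\end{quote}
In this range of $N$ the bounds agree up to a constant factor whenever $N\le L^{2-\alpha}$ or $N\ge L^{2+\alpha}$, with $\alpha>0$ fixed. Thus the number of ground states grows like a power of the number of all configurations until $N$ approaches $n^{2/3}$, and then saturates. Summed over $N$, both $G$ and $M$ are $\exp\Theta(n^{2/3}\log n)$.

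For the computational results, write $u_k=u(\sqrt k)$. In the format of Ref.~\cite{gj}, the problem is:
\begin{quote}
{\tt [LATTICE CLUSTER]} {\em Instance:} Numbers $L$ and $N\le L^3$, a table $u_1,\ldots,u_{3(L-1)^2}$, and a threshold $E$, where the $u_k$ and $E$ are integers of absolute value at most $L^{30}$. {\em Problem:} Is there an $N$-point set $X\subset\Lambda$ with $U(X)\le E$?
\end{quote}
Any larger constant could replace $30$. The input has only $O(n^{2/3}\log n)$ bits, far fewer than a general configuration. Let $\NT$ be the class of languages accepted by nondeterministic multitape Turing machines in time $m^{3/2}\plog m$ on inputs of length $m$. Here $\plog m$ denotes a factor bounded by a fixed power of $\log m$, and the power may depend on the language.

\begin{quote}
{\bf Theorem 2.} {\em {\tt LATTICE CLUSTER} belongs to $\NT$. Every language in $\NT$ can be transformed to it in deterministic time $m\plog m$, with $m^{1/2}\le L\le m^{1/2}\plog m$ and $N\ge n/\plog n$.}
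\end{quote}
This is a counterpart of Schnorr's theorem that satisfiability is complete for nondeterministic time $m\plog m$ \cite{schnorr}. It has the following consequences.

\begin{quote}
{\bf Corollary.} {\em (a) {\tt LATTICE CLUSTER} is strongly NP-complete.

(b) Given a list that depends only on $L$ and $N$, it is solvable in time $\exp O(n^{2/3}\log n)$, and it has circuits of that size. For some constant $C$, ETH excludes algorithms with running time $\exp(n^{2/3}/\log^Cn)$, and the nonuniform ETH excludes circuits of that size.

(c) With no list given, it is solvable in deterministic time $\exp O(n^{1-\alpha})$ for some $\alpha>0$ if and only if, for some $\beta>0$, every language in $\NT$ is decidable in deterministic time $\exp O(m^{3/2-\beta})$.

(d) For no $\alpha>0$ is it accepted by a nondeterministic multitape Turing machine in time $O(n^{1-\alpha})$.}
\end{quote}
The upper bounds in Theorem 1 and in (b) are elementary. The work lies in the lower bounds.

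\bigskip

The first obstacle is that identical particles on a full lattice have neither labels nor preferred sites. Both will be supplied by six of the particles, which the potential forces into an octahedron. The arithmetic fact used is that a sum of three squares is divisible by $4$ only if all three are even. By induction, for $v\in\Z^3$,
\begin{equation} \label{four}
 |v|^2=4^j\ \Rightarrow\ v=\pm2^je_i, \qquad |v|^2=2\cdot4^j\ \Rightarrow\ v\in2^j\Z^3,
\end{equation}
where $e_1,e_2,e_3$ are the coordinate vectors.

Let $\mathcal{O}=\{\pm e_1,\pm e_2,\pm e_3\}$, and let $\Gamma$ be the group of the $48$ signed permutations of coordinates. A lattice symmetry is an element of $\Gamma$ followed by an integer translation. Fix
\[
 \varepsilon=10^{-2},\qquad \delta=10^{-5},\qquad p=(\varepsilon,2\varepsilon,3\varepsilon).
\]
For $h$ a power of two, define seven {\em windows} of integers,
\begin{eqnarray*}
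 I_0=\{k: 1\le k\le4\delta^2h^2\},\\
 I_a=\{k: |k/h^2-|p-a|^2|\le\delta\}\qquad(a\in\mathcal{O}).
\end{eqnarray*}
They are disjoint, and each $I_a$ lies between $0.9h^2$ and $1.1h^2$. Put
\[
 B=\{x\in\Z^3: |x-ha|^2\in I_a \textrm{ for all } a\in\mathcal{O}\}.
\]
This set contains all lattice points within $\delta h/3$ of $hp$. The identities
\begin{equation} \label{tri}
 \eqalign{|x+he_i|^2-|x-he_i|^2=4hx_i,\cr |x+he_i|^2+|x-he_i|^2=2|x|^2+2h^2}
\end{equation}
will be used repeatedly. The first shows that $B$ lies within $\delta h$ of $hp$, so all squared distances inside $B$ belong to $I_0$.

Let $w$ assign to each integer in the windows either $+\infty$ or a value in $[-W,W]$, where $W>0$. For $Y\subset B$ set
\[
 H(Y)=\sum_{\{x,y\}\subset Y}w(|x-y|^2)+\sum_{x\in Y}\sum_{a\in\mathcal{O}}w(|x-ha|^2).
\]
This is a pair energy plus an external field, and the six terms of the field can be chosen independently.

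\begin{quote}
{\bf Lemma 1.} {\em Let $N\ge7$ and $R=N^2W$. Put $u_k=w(k)$ where $w$ is defined and finite, $u_{2h^2}=0$, $u_{4h^2}=-R$, and $u_k=N^2R$ for all other $k$. An $N$-point set $X\subset\Z^3$ has $U(X)<-5R/2$ if and only if a lattice symmetry maps it to $h\mathcal{O}\cup Y$, with $Y\subset B$ and $H(Y)<\infty$. In that case $U(X)=H(Y)-3R$.}
\end{quote}

There are fewer than $N^2/2$ pairs, so the terms taken from $w$ add up to less than $R/2$ in absolute value. The set $h\mathcal{O}\cup Y$ therefore has energy $H(Y)-3R<-5R/2$.

Conversely, let $U(X)<-5R/2$. Call a distance forbidden if its potential is $N^2R$. One such distance would make $U(X)$ positive, so $X$ has none. Moreover $X$ has at least three pairs at distance $2h$, which will be called rods. By Eq.~(\ref{four}) each rod is parallel to an axis. Two different rods $\{x,x+v\}$ and $\{y,y+v\}$ cannot coexist, because
\[
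 |x-y+v|^2+|x-y-v|^2>2|v|^2
\]
would give a distance above $2h$. Hence there are exactly three rods, one along each axis. They share no endpoint, for the same reason, and every other distance in $X$ is at most $\sqrt2\,h$. If two rods have centres $c$ and $c'$, the mean of the four squared distances between their ends is $2h^2+|c-c'|^2$. So the centres coincide, and after a translation the six ends are $h\mathcal{O}$.

Let $x$ be any other particle. If $|x-ha|^2\in I_0$, then $|x+ha|>\sqrt2\,h$, which is impossible. If $|x-ha|^2=2h^2$, then $x\in h\Z^3$ by Eq.~(\ref{four}) and $|x|\le h$ by Eq.~(\ref{tri}). This leaves only $x=0$, which is at the wrong distance. All six squared distances from $x$ to the frame therefore lie in $\bigcup_aI_a$. Writing $x=hy$, there are $\sigma_i^\pm\in\{\pm\varepsilon,\pm2\varepsilon,\pm3\varepsilon\}$ such that $|y\pm e_i|^2$ is within $\delta$ of $1+14\varepsilon^2+2\sigma_i^\pm$. By Eq.~(\ref{tri}),
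\[
 |y_i-(\sigma_i^+-\sigma_i^-)/2|\le\delta/2,\qquad
 \left||y|^2-14\varepsilon^2-\sigma_i^+-\sigma_i^-\right|\le\delta.
\]
The first inequality gives $|y|^2<28\varepsilon^2$. The second then gives $|\sigma_i^++\sigma_i^-|<\varepsilon$, so $\sigma_i^-=-\sigma_i^+$. For $\sigma=(\sigma_1^+,\sigma_2^+,\sigma_3^+)$ the two inequalities now yield $||\sigma|^2-14\varepsilon^2|\le2\delta<\varepsilon^2$, whence $|\sigma|^2=14\varepsilon^2$. The only way to obtain $14$ from three of the numbers $1,4,9$ is to use each once. Thus $\sigma=\gamma p$ for some $\gamma\in\Gamma$, and $x\in\gamma B$.

Finally, for $\gamma\ne\gamma'$ all distances between $\gamma B$ and $\gamma'B$ lie between $0.009h$ and $0.09h$, and are forbidden. So the same $\gamma$ serves for all particles, q.e.d.

The sets $h\mathcal{O}\cup Y$ fit into $\Lambda$ as soon as $L>2h$. If $H$ is finite on some $(N-6)$-point set, the ground states in $\Lambda$ are then exactly the copies of $h\mathcal{O}\cup Y$ with $Y$ minimizing $H$.

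\bigskip

We can now prove Theorem 1. A list must contain a copy of every unique ground state, so $G\le M$. There are at most $L^{3N}$ configurations. It is also enough to keep one configuration for each histogram. A histogram consists of fewer than $3L^2$ nonnegative integers below $L^6$, so $M\le L^{18L^2}$. This proves Eq.~(\ref{upper}).

For Eq.~(\ref{lower}), let $h$ be the largest power of two with $2h<L$, and cut $B$ into the shells
\[
 S_k=\{x\in B:|x-he_1|^2=k\},\qquad k\in I_{e_1}.
\]
A standard second moment estimate shows that many shells are large. Two points $x,y$ of one shell determine, and are determined by, the orthogonal integer vectors $v=x-y$ and $v'=x+y-2he_1$, both of length at most $4h$. The case $v=0$ contributes $O(h^3)$ pairs. Otherwise write $v=gv_0$ with $g\ge1$ and $v_0$ primitive. The integer vectors orthogonal to $v_0$ form a plane lattice of determinant $|v_0|$. It contains two independent vectors of length at most $4h$, among the $v_0\times e_i$, so it has $O(h^2/|v_0|)$ points of length at most $4h$. Consequently
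\[
 \sum_k|S_k|^2\le O(h^3)+\sum_{g\ge1}\ \sum_{0<|v_0|\le4h/g}O(h^2/|v_0|)=O(h^4).
\]
There are at most $h^2$ shells, so those with at least $|B|/(2h^2)$ points cover half of $B$. Since $|B|=\Theta(h^3)$, the Cauchy--Schwarz inequality shows that there are $\Omega(h^2)$ of these. We can thus select $2D$ shells with at least $r$ points each, where $D=\Theta(L^2)$ and $r=\Theta(L)$.

Let $K=N-6$, and take any integers $0\le\nu_k\le|S_k|$ with sum $K$. Choose a linear function $\psi$ that is injective on $B$. Choose levels $\theta_k$ so that $\psi-\theta_k$ is negative at exactly $\nu_k$ points of $S_k$ and positive at the others. Set $w=0$ on $I_0$. By Eq.~(\ref{tri}), $w$ can be chosen on the other windows so that the field at $x\in S_k$ is $\psi(x)-\theta_k$. The $K$ sites with negative field then form the only minimizer $Y$ of $H$, and by Lemma 1 the ground state $h\mathcal{O}\cup Y$ is unique up to congruence. It has exactly $\nu_k$ pairs at squared distance $k\in I_{e_1}$, so different choices of $(\nu_k)$ give noncongruent ground states.

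It remains to count the choices. If $K\le D$, put single particles on $K$ of the selected shells, which can be done in at least $(2D/K)^K$ ways. If $D<K\le Dr$, group these shells into $D$ pairs and share the particles among the pairs as evenly as possible. Each share can be split arbitrarily within its pair, which gives at least $(\lfloor K/D\rfloor+1)^D$ choices. In both cases
\[
 \log G\ge\min(K,D)\max\left(\log2,|\log(K/D)|\right).
\]
As $N/7\le K\le N$ and $D=\Theta(L^2)$, this is Eq.~(\ref{lower}), q.e.d.

The saturation is due to full rotational invariance. Suppose that $u$ may be any $\Gamma$-invariant function of the vector $x-y$. The proof of Lemma 1 is unchanged if $w$ is such a function on the vectors whose squared lengths lie in the windows. The vectors $x-he_1$ with $x\in B$ are all close to $(-0.99,0.02,0.03)h$, so they lie in different $\Gamma$-orbits and the field can be prescribed site by site. Every nonempty $Y\subset B$ then gives a unique ground state. A congruence between two of these states preserves the rods, so it lies in $\Gamma$; it maps a point of $B$ into $B$, so it is the identity. Summed over $N$, the analogues of $G$ and $M$ therefore lie between $2^{|B|}-1$ and $2^n$, and are $\exp\Theta(n)$.

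\bigskip

We turn to Theorem 2. For membership in $\NT$, guess $X$ and check that $|X|=N$. The number of pairs with each difference vector is obtained from one multiplication of integers with $O(L^3\log L)$ bits, which takes time $L^3\plog L$ \cite{ss}. Sorting the difference vectors by length and merging with the table gives $U(X)$ within the same bound. This suffices, because the input has length $\Omega(L^2)$.

The reduction passes through an intermediate problem. For $\ell=2^b$, regard $\{0,\ldots,\ell-1\}^3$ as a hypercube of dimension $3b$. A {\em direction} is a vector $d=2^je_i$ with $0\le j<b$. An edge in direction $d$ joins two points that differ only in bit $j$ of coordinate $i$, and its lower end is the one where this bit is $0$. Let $\kappa_1<\kappa_2<\cdots$ be the positive integers that are sums of two integer squares. Landau's theorem \cite{landau}, that $\Theta(x/\sqrt{\log x})$ of them are below $x$, gives $\kappa_m=O(m\sqrt{\log m})$.

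\begin{quote}
{\tt [HYPERCUBE CONSISTENCY]} {\em Instance:} Numbers $\ell=2^b$ and $\omega$, a Boolean circuit $\mathcal{C}$, and a string $\xi\in\{0,1\}^m$ with $\kappa_m<\ell^2$. {\em Problem:} Can each vertex $z$ be given a state $s(z)$, consisting of a bit $\iota(z)$, an $\omega$-bit word $y_d(z)$ for each direction $d$, and possibly further bits, so that the following hold?

(H1) $\mathcal{C}(z,s(z))=1$ for every $z$.

(H2) The two ends of each edge in direction $d$ have the same word $y_d$.

(H3) $\iota(0,z_2,z_3)=\xi_i$ whenever $z_2^2+z_3^2=\kappa_i$ and $i\le m$.
\end{quote}

\begin{quote}
{\bf Lemma 2.} {\em Fix a language $\mathcal{A}\in\NT$. From $m$ one can compute $\ell$, $\omega=O(b)$ and $\mathcal{C}$ in time $\plog m$, with $m^{1/2}\le\ell\le m^{1/2}\plog m$, such that for every $\xi\in\{0,1\}^m$ the answer is yes if and only if $\xi\in\mathcal{A}$.}
\end{quote}

The proof combines two known techniques: routing a computation through a fixed network, as in Ref.~\cite{ps}, and checking memory by time stamps \cite{blum}. Number the vertices by $\tau=z_1\ell^2+z_2\ell+z_3$. Consider a nondeterministic machine with $O(b)$ bits of registers and $\ell^3$ bits of memory. In each step it reads and overwrites one memory bit, whose address is held in a register, and updates its registers. Its legal steps are recognized by a circuit of size polynomial in $b$. Initially, address $\tau$ holds the bit $\iota$ of vertex $\tau$ if $\tau<\ell^2$, and $0$ otherwise.

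The machine first copies each bit $\iota(0,z_2,z_3)$ to position $z_2^2+z_3^2$ of a table, and marks that position. By (H3), the first $m$ marked positive positions then spell $\xi$. This takes $O(\ell^2)$ steps. It next simulates the Turing machine for $\mathcal{A}$ on $\xi$, with a constant number of steps per move, and idles after accepting. For a suitable $\ell\le m^{1/2}\plog m$ we have $\kappa_m<\ell^2$, and $\ell^3$ steps and memory bits suffice.

Conditions (H1) and (H2) can express that two lists of $O(b)$-bit records, each with one or two records per vertex, are rearrangements of each other. For one record per vertex, use Bene\v{s}' theorem \cite{benes}: every permutation of the vertices of a hypercube of dimension $k$ is achieved in $2k-1$ rounds, along the directions $1,2,\ldots,k,\ldots,2,1$, each round exchanging the ends of some edges of its direction. A vertex stores the record it holds after each round. For each round in direction $d$, the word $y_d$ contains the records at the lower and upper ends before that round, and a bit saying whether they are exchanged. The circuit checks the vertex's own records against these words. For two records per vertex, use one more dimension, whose exchanges take place inside a vertex.

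Let vertex $\tau$ describe step $\tau$. It stores the registers $\rho_\tau$ and $\rho'_\tau$ before and after the step, the address $a_\tau$, the bit $r_\tau$ read, the bit $r'_\tau$ written, and an integer stamp $-1\le\theta_\tau<\tau$. It also stores a final bit $f_\tau$ and a final stamp $\phi_\tau$ for address $\tau$, whose initial bit $i_\tau$ it knows. The circuit checks that the step is legal, and at the last vertex that $\rho'_\tau$ is accepting. Two rearrangement conditions are imposed.

First, the records $(\tau,\rho_\tau)$ must be a rearrangement of the records $(\tau+1,\rho'_\tau)$, the last of which is replaced by $(0,\rho_{\rm initial})$. This makes the steps follow one another. Second, as multisets,
\[
 \{(a_\tau,r_\tau,\theta_\tau),\ (\tau,f_\tau,\phi_\tau)\}_\tau=\{(a_\tau,r'_\tau,\tau),\ (\tau,i_\tau,-1)\}_\tau.
\]
A genuine run satisfies this if each stamp is the time of the latest write to the address, or $-1$ if there was none. Conversely, suppose an address is accessed at times $\tau_1<\tau_2<\cdots$. The right side has one record for that address with each of the stamps $-1,\tau_1,\tau_2,\ldots$. Since $\theta_\tau<\tau$, the first access must use the stamp $-1$, the second must then use $\tau_1$, and so on. Every read therefore returns the current content of the memory, and the states describe an accepting run, q.e.d.

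\begin{quote}
{\bf Lemma 3.} {\em Suppose that $\omega$ and the size of $\mathcal{C}$ are bounded by a fixed polynomial in $b$, and that $\ell$ is large. Then {\tt HYPERCUBE CONSISTENCY} can be transformed to {\tt LATTICE CLUSTER} in time $\ell^2\plog\ell$, with $\ell\le L\le\ell\plog\ell$ and $N\ge\ell^3$.}
\end{quote}

The plan is to represent each vertex $z$ by a small molecule in the corresponding cell of a cubic array. By Eq.~(\ref{four}), a distance equal to a power of two only links cells along an axis, so an attraction at these $b$ distances can provide all the hypercube edges. It links every two cells whose difference lies in
\[
 \mathcal{V}=\{\pm2^je_i: 0\le j<b,\ i=1,2,3\},
\]
and the first task is to make the unwanted links harmless.

Let $q$ be the least power of $3$ with $q\ge3b$. Modulo $q$, the number $2$ has order $2q/3$ and $2^{q/3}\equiv-1$. The vectors of $\mathcal{V}\cup\{0\}$ are therefore distinct modulo $q$. A {\em port} is a label $(d,\chi,r,\sigma)$, where $d$ is a direction, $\chi\in(\Z/q\Z)^3$, $1\le r\le\omega$ and $\sigma\in\{0,1\}$. A vertex $z$ in a given state {\em opens} this port if its edge in direction $d$ has lower end congruent to $\chi$, and bit $r$ of $y_d(z)$ is $\sigma$. Each vertex opens exactly $3b\omega$ ports.

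Suppose that $z$ and $z'$ open the same port and $z-z'\in\mathcal{V}$. Each of them is congruent to $\chi$ if it is the lower end of its edge in direction $d$, and to $\chi+d$ otherwise. By the choice of $q$, one is a lower end and the other equals it plus $d$. So they are the ends of one edge, and their words agree in bit $r$. Conversely, each such agreement gives one common port. The total number of common ports, over all pairs with difference in $\mathcal{V}$, is thus at most
\begin{equation} \label{E0}
 E_0=3b\omega\ell^3/2,
\end{equation}
with equality exactly when (H2) holds.

Next comes the molecule. For each $c\in\{0,1,2\}$ build a separate circuit of AND and NOT gates, whose input is an address $\zeta\in\{0,\ldots,\ell-1\}^3$ and a state $s$. It has wires that compute the following:
\begin{itemize}
\item acceptance, meaning $\mathcal{C}(\zeta,s)=1$ and $\zeta_1+\zeta_2+\zeta_3\equiv c$ modulo $3$;
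\item for each port, whether it is open;
\item for $\sigma=0,1$, a {\em $\sigma$-sensor}, true when $\zeta_1=0$ and $\iota=\sigma$;
\item in circuit $0$ only, the {\em source}, true when $\zeta=0$.
\end{itemize}
Give each AND gate a spare wire, and add unused wires until the three circuits have equally many. Introduce variables with values in $\{0,1\}$: a variable $\pi_c$ for each circuit, two variables $\eta_x,\bar\eta_x$ for each wire $x$, and one variable for each port. In circuit $c$ impose
\begin{eqnarray*}
 \eta_x+\bar\eta_x=\pi_c,\qquad \eta_{\neg x}=\bar\eta_x,\\
 \eta_x+\eta_y=2\eta_{x\wedge y}+\eta_{\rm spare},\qquad \eta_{\rm accept}=\pi_c.
\end{eqnarray*}
Require also that each port variable equal the sum of the $\eta_x$ over the three wires that compute it. As is usual in Ising encodings \cite{lucas}, let $P$ be the sum of the squared residuals of all these equations, plus $\pi_0\pi_1+\pi_0\pi_2+\pi_1\pi_2$.

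The equations are homogeneous, so $P=0$ in just two situations. Either all variables vanish, or exactly one circuit is active, carries an accepting evaluation, and sets the port variables accordingly. In the second situation, called a {\em valid molecule}, the number of variables equal to $1$ is a constant $N_0$. Let $\zeta$ now denote the vector of linear forms obtained by adding the binary addresses of the three circuits. For $z\in\Z^3$ with $|z|<h$, where $h$ is chosen below, put
\begin{equation} \label{F}
 F_z=h^2P+|z|^2(\pi_0+\pi_1+\pi_2)-2z\cdot\zeta+|\zeta|^2.
\end{equation}
If $P\ge1$ then $F_z\ge h^2-|z|^2\ge1$, and on a valid molecule $F_z=|z-\zeta|^2$. Hence $F_z$ is a nonnegative integer. It vanishes exactly on the empty assignment and on the valid molecules with address $z$.

Rename the variables $\eta_1,\ldots,\eta_T$, and call their indices {\em types}; $T$ is polynomial in $b$. Using $\eta_t^2=\eta_t$,
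\[
 F_z=\sum_t\varphi_t(z)\eta_t+\sum_{t<t'}J_{tt'}\eta_t\eta_{t'}.
\]
The integers $J_{tt'}$ do not depend on $z$, and each $\varphi_t$ is an integer combination of $1,z_1,z_2,z_3$ and $|z|^2$.

Types must now be turned into positions. Choose positive integers $g_1,\ldots,g_T$ such that
\begin{eqnarray}
 g_i+g_j=g_k+g_l\quad\textrm{only if }\{i,j\}=\{k,l\}, \label{sidon}\\
 (g_i+1)^2+(g_j-1)^2=g_k^2+g_l^2+2\quad\textrm{only if }i=j=k=l. \label{select}
\end{eqnarray}
This can be done greedily. Each new equation to be avoided is either a nonconstant equation of degree at most two in the new number, or reduces to the distinctness of two earlier ones. For Eq.~(\ref{select}), note that the linear and quadratic terms in the new number both cancel only if all four indices are new. So $O(T^3)$ values are excluded at each stage, and $g=\max_tg_t=O(T^3)$.

Let $Q$ be the least number of the form $2^s-1$ above $2(g+1)^2+2$. Let $h$ be the least power of $Q+1$ with $h\ge9Q\ell/\delta$. Then $h$ is a power of two, $h\equiv1$ modulo $Q$, and $h\le\ell\plog\ell$. Let $o$ be a point of $Q\Z^3$ nearest to $hp$, and call
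\[
 x(z,t)=o+Qz+g_te_1
\]
the site of type $t$ in cell $z\in\Z^3$. All sites of the cells $z\in\{0,\ldots,\ell-1\}^3$ lie in $B$, and every cell with a site in $B$ has $|z|<h$. Set
\[
 L=2h+1,\qquad N=6+N_0\ell^3.
\]

We define $w$ first on the windows $I_a$. For fixed $a$, the numbers $|g_te_1-a|^2$ are distinct and smaller than $Q$. Put $w(k)=+\infty$ for $k\in I_a$ unless $k$ is congruent modulo $Q$ to one of them. The points of $B$ with finite field are then exactly its sites $x(z,t)$. Indeed, a site passes all six tests because $h\equiv1$. Conversely, suppose that for each $a$ there is a type $t_a$ with $|x-a|^2\equiv|g_{t_a}e_1-a|^2$. The sum $|x+e_i|^2+|x-e_i|^2$ does not depend on $i$. Comparing $i=1$ with $i=2$ and with $i=3$ gives the equation in (\ref{select}) modulo $Q$, and hence exactly, as both sides are below $Q$. So all $t_a$ equal one type $t$. Taking differences instead of sums gives $4x\equiv4g_te_1$, and since $Q$ is odd, $x\equiv g_te_1$.

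Each frame particle thus reads the type of a site from the squared distance to it. By Eq.~(\ref{tri}) there are affine functions $f_{t,a}$, with coefficients in $(4hQ^2)^{-1}\Z$, such that
\[
 \sum_{a\in\mathcal{O}}f_{t,a}\left(|x(z,t)-ha|^2\right)=N^2\varphi_t(z)\qquad\textrm{for all }z.
\]
For $k\in I_a$ with $k\equiv|g_te_1-a|^2$, put $w(k)=f_{t,a}(k)$.

It remains to define $w$ on $I_0$. With $\Delta=z-z'$ and $\lambda=g_t-g_{t'}$,
\begin{equation} \label{pair}
 |x(z,t)-x(z',t')|^2=Q^2|\Delta|^2+2Q\lambda\Delta_1+\lambda^2.
\end{equation}
The residue of this number modulo $Q$ is $\lambda^2$. It vanishes when $t=t'$, and otherwise determines $\{t,t'\}$ by Eq.~(\ref{sidon}). The number itself is below $Q$ only when $\Delta=0$. The following three prescriptions therefore concern different integers:
\begin{enumerate}
\item $w((g_t-g_{t'})^2)=N^2J_{tt'}$ for $t<t'$. This acts only within a cell.
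\item $w(4^jQ^2)=-1$ for $0\le j<b$. By Eqs.~(\ref{four}) and (\ref{pair}), this acts exactly on sites of equal type with $\Delta\in\mathcal{V}$.
\item $w(\kappa_iQ^2+(g_t-g_{t'})^2)=+\infty$ for $i\le m$, where $t$ is the variable $\eta$ of the source and $t'$ is that of any of the three $(1-\xi_i)$-sensors.
\end{enumerate}
On the rest of $I_0$ put $w=0$.

Let $Y\subset B$ have $N-6$ points and finite energy. It consists of sites, and reading the occupation numbers of each cell as its variables gives
\[
 H(Y)=N^2\sum_zF_z-(\textrm{number of pairs in }Y\textrm{ of kind (ii)}).
\]
Suppose $H(Y)\le-E_0$. There are fewer than $N^2$ pairs, so every $F_z$ vanishes. Each nonempty cell then holds a valid molecule whose address is that cell. Since $|Y|=N_0\ell^3$, all cells of $\{0,\ldots,\ell-1\}^3$ are filled, and their states satisfy (H1).

The source is occupied only in cell $0$, and sensors only in cells with $z_1=0$. By Eq.~(\ref{pair}), prescription (iii) therefore says precisely that (H3) holds. Two cells with difference in $\mathcal{V}$ use different circuits, because $3$ divides no power of two. The pairs of kind (ii) are thus exactly the common ports, and (H2) follows from Eq.~(\ref{E0}).

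Conversely, states satisfying (H1)--(H3) give valid molecules that form a set $Y$ with $H(Y)=-E_0$.

Multiply $w$ by $4hQ^2$, so that its finite values are integers. They are at most $N^2h^3\plog\ell$ in absolute value, so we may take $W=L^{10}$ in Lemma 1. The resulting table has $|u_k|\le N^4W\le L^{22}$. With the threshold
\[
 E=-3R-4hQ^2E_0,
\]
the instance of {\tt LATTICE CLUSTER} has answer yes exactly when (H1)--(H3) can be satisfied. The molecule and the $g_t$ are computed in time $\plog\ell$. The integers in (iii) are listed in order by sorting $O(\ell^2)$ numbers, and each other entry of the table takes time $\plog\ell$, q.e.d.

Lemmas 2 and 3 complete the proof of Theorem 2, finitely many short inputs being handled directly.

For the Corollary, recall that {\tt 3-SAT} is accepted in nondeterministic time $m\plog m$ \cite{schnorr}. It therefore lies in $\NT$, which gives (a). The upper bound in (b) comes from evaluating the energy on each member of the list of Theorem 1. For the lower bound, a formula with $\mu$ clauses has length $O(\mu\log\mu)$ and yields an instance with $n^{2/3}\le\mu\plog\mu$ and $\log n=\Theta(\log\mu)$. For $C$ large, $n^{2/3}/\log^Cn$ is then $o(\mu)$. In (c), one implication is the reduction, for which $n\le m^{3/2}\plog m$. The other holds because {\tt LATTICE CLUSTER} is in $\NT$ and has inputs of length $O(n^{2/3}\log n)$. Finally, a machine as in (d) would put all of $\NT$ in nondeterministic time $O(m^{3/2-\beta})$ for some $\beta>0$. This contradicts Cook's theorem \cite{cook} that nondeterministic time $m^r$ is strictly contained in nondeterministic time $m^{r'}$ for $1\le r<r'$, q.e.d.

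\bigskip

These results have several limitations. The potentials are engineered: they change abruptly between consecutive lattice distances and do not decay at long range. Nothing follows for a fixed model such as the Lennard-Jones potential, and the constants are far too large for clusters of practical size. Theorem 1 leaves a logarithmic gap when $N$ is close to $L^2$, and gives no lower bound at densities above a small constant. Part (b) of the Corollary leaves a polylogarithmic gap in the exponent. Part (c) is an equivalence with an unresolved statement about exhaustive search, and so is only evidence that the list cannot be dispensed with. The proofs use Eq.~(\ref{four}), and do not address the other discretizations contemplated in Ref.~\cite{adib}. A subproblem closer to numerical practice would allow $u$ to depend only on the integer part of the distance. The histogram argument then gives a list of length $\exp O(L\log L)$, and it would be interesting to know whether that is sharp.

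To conclude, radial symmetry does simplify cluster minimization on the simple cubic lattice, by an amount that can be stated exactly: the logarithm of the number of necessary candidates drops from order $n$ to order $n^{2/3}\log n$. The problem with the potential as input nevertheless remains strongly NP-complete. Under the nonuniform ETH, scanning the candidates achieves the best possible exponent. Achieving any exponent below one without precomputation would improve on exhaustive search for every problem in $\NT$.

\begin{thebibliography}{99}

\bibitem{ipz} Impagliazzo R, Paturi R and Zane F 2001 Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.} {\bf 63} 512

\bibitem{wille} Wille L T and Vennik J 1985 Computational complexity of the ground-state determination of atomic clusters {\em J. Phys. A} {\bf 18} L419

\bibitem{adib} Adib A B 2005 NP-hardness of the cluster minimization problem revisited {\em J. Phys. A} {\bf 38} 8487

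\bibitem{emmerich} Emmerich M 2026 Riesz energy subset selection in the Euclidean plane is NP-hard: a reduction from the Ising model on planar cubic graphs, arXiv:2608.23506

\bibitem{navarro} Navarro P and Emmerich M 2026 Computational complexity and energy landscapes of Coulomb crystals, arXiv:2611.30657

\bibitem{adamson} Adamson D, Deligkas A, Gusev V V and Potapov I 2022 The complexity of periodic energy minimisation {\em Proc. 47th Int. Symp. on Mathematical Foundations of Computer Science}

\bibitem{codenotti} Codenotti B, Gerace I and Vigna S 1998 Hardness results and spectral techniques for combinatorial problems on circulant graphs {\em Linear Algebra Appl.} {\bf 285} 123

\bibitem{cohn} Cohn H and Kumar A 2009 Algorithmic design of self-assembling structures {\em Proc. Natl Acad. Sci. USA} {\bf 106} 9570

\bibitem{gommes} Gommes C J, Jiao Y and Torquato S 2012 Density of states for a specified correlation function and the energy landscape {\em Phys. Rev. Lett.} {\bf 108} 080601

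\bibitem{marcotte} Marcotte \'E, DiStasio R A Jr, Stillinger F H and Torquato S 2013 Designer spin systems via inverse statistical mechanics II {\em Phys. Rev. B} {\bf 88} 184432

\bibitem{gj} Garey M R and Johnson D S 1979 {\em Computers and Intractability} (San Francisco: Freeman)

\bibitem{schnorr} Schnorr C P 1978 Satisfiability is quasilinear complete in NQL {\em J. ACM} {\bf 25} 136

\bibitem{ss} Sch\"onhage A and Strassen V 1971 Schnelle Multiplikation gro{\ss}er Zahlen {\em Computing} {\bf 7} 281

\bibitem{landau} Landau E 1908 {\em Arch. Math. Phys.} {\bf 13} 305

\bibitem{ps} Polishchuk A and Spielman D A 1994 Nearly-linear size holographic proofs {\em Proc. 26th ACM Symp. on Theory of Computing} p 194

\bibitem{blum} Blum M, Evans W, Gemmell P, Kannan S and Naor M 1994 Checking the correctness of memories {\em Algorithmica} {\bf 12} 225

\bibitem{benes} Bene\v{s} V E 1965 {\em Mathematical Theory of Connecting Networks and Telephone Traffic} (New York: Academic)

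\bibitem{lucas} Lucas A 2014 Ising formulations of many NP problems {\em Front. Phys.} {\bf 2} 5

\bibitem{cook} Cook S A 1973 A hierarchy for nondeterministic time complexity {\em J. Comput. Syst. Sci.} {\bf 7} 343

\end{thebibliography}

\end{document}
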